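\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\DTV}[2]{d_{\mathrm{TV}}\left({#1},{#2}\right)}
\newcommand{\TS}{T^{\mathsf{sp}}_G}
\newcommand{\TC}{T^{\mathsf{ct}}_G}
\newcommand{\E}[1]{\mathbf{E}\left[#1\right]}
\newcommand{\tp}[1]{\left(#1\right)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\title{A simple reduction from the total variation distance\\
between spin systems to sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feng, Liu, and Yang reduced the relative-error approximation of the total
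variation distance between two marginally bounded hardcore or Ising models to
sampling and approximate counting. We give a short, self-contained proof of
their theorem. It uses one estimator for all instances: the height at which two
monotone empirical curves cross. The proof also shows that the counting oracle
is unnecessary, and it lowers the number of samples from quadratic to linear in
the size of the model. A small modification handles the hardcore model in the
whole uniqueness regime.
\end{abstract}

\section{Introduction}

The total variation distance (TV-distance) measures how well a single sample can
tell two distributions apart. Writing $x_+=\max\{x,0\}$, the TV-distance between
distributions $\mu$ and $\nu$ on a finite set is
\begin{align}\label{eq:tv}
\DTV{\mu}{\nu}=\frac12\sum_\sigma|\mu(\sigma)-\nu(\sigma)|
=\mathbf{E}_{X\sim\mu}\left[\tp{1-\frac{\nu(X)}{\mu(X)}}_+\right]
=\mathbf{E}_{Y\sim\nu}\left[\tp{1-\frac{\mu(Y)}{\nu(Y)}}_+\right].
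\end{align}

Computing it exactly is \textbf{\#P}-hard already for product
distributions~\cite{BGM23}, although that case has an FPRAS~\cite{FGJW23}.
Spin systems pose a further difficulty. Their probabilities involve partition
functions, which counting algorithms estimate only to inverse-polynomial
accuracy, whereas the TV-distance may be exponentially small.

Feng, Liu, and Yang~\cite{FLY25} overcame this difficulty under a marginal lower
bound. Their proof first removes degenerate fields, then introduces a distance
between the parameters of the two models and compares it with the TV-distance.
It designs and analyzes two algorithms, one for parameter distance above a
threshold and one for parameter distance below it. Both call a counting oracle,
whose error has to be tracked.

This paper gives a simpler proof of their main theorem.
\begin{itemize}
\item One estimator handles every instance. There is no preprocessing, parameter
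distance, threshold, or counting oracle. The analysis consists of a pointwise
inequality, a monotonicity observation, and Chebyshev's inequality.
\item The resulting theorem is stronger: it assumes only a sampling oracle, and
calls it fewer times.
\end{itemize}

\subsection{Approximating the TV-distance from samples}

Fix a graph $G=(V,E)$ with $n\ge1$ vertices and $m$ edges. A spin system gives
each $\sigma\in\{\pm\}^V=\{-1,+1\}^V$ a weight $w_\mu(\sigma)\geq0$. Its
partition function is $Z_\mu=\sum_\sigma w_\mu(\sigma)$ and its Gibbs
distribution is $\mu=w_\mu/Z_\mu$. We consider two models.
\begin{itemize}
\item \textbf{Ising model}: for real interactions $J_{uv}$ and fields $h_v$, the
weight is
\[\exp\Big(\sum_{\{u,v\}\in E}J_{uv}\sigma_u\sigma_v+\sum_{v\in V}h_v\sigma_v\Big).\]
We allow $h_v=\pm\infty$, which pins $v$: the term $h_v\sigma_v$ is omitted, and
configurations with the opposite spin at $v$ get weight $0$.
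\item \textbf{Hardcore model}: for fields $\lambda_v\ge0$, the weight is
$\prod_{v:\sigma_v=+}\lambda_v$ if $\{v:\sigma_v=+\}$ is an independent set, and
$0$ otherwise.
\end{itemize}

\begin{problem}[TV-distance approximation]\label{prob:tv}\leavevmode
\begin{itemize}
\item \emph{Input}: a number $0<\epsilon<1$ and the parameters of two Ising
models, or of two hardcore models, on $G$, with Gibbs distributions $\mu$ and
$\nu$.
\item \emph{Output}: $\hat d$ with $|\hat d-d|\le\epsilon d$, where here and
below $d=\DTV{\mu}{\nu}$.
\end{itemize}
\end{problem}

\begin{definition}[sampling oracle]
On input $0<\delta<1$, a sampling oracle for $\mu$ spends time $\TS(\delta)$ and
outputs a fresh random configuration whose law is within TV-distance $\delta$ of
$\mu$. The cost function $\TS$ is non-increasing.
\end{definition}

As in~\cite{FLY25}, we assume that $\TS\ge n+m$ and that weights are evaluated
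exactly. Real arithmetic and elementary functions have unit cost. We write
$\mu_v$ for the marginal of $\mu$ at $v$, and $\mu_v^\tau$ for this marginal
conditioned on a partial configuration $\tau$.

\begin{condition}[marginal lower bound]\label{cond:b}
For $0<b<1$, call $\mu$ $b$-marginally bounded if every nonzero
$\mu^\tau_v(c)$ is at least $b$. Here $v\in V$, $c\in\{\pm\}$, and $\tau$ is any
partial configuration of positive probability, possibly the empty one.
\end{condition}

Put $N=n$ for the hardcore model and $N=n+m$ for the Ising model.

\begin{theorem}[general result]\label{thm:main}
Suppose $\mu$ and $\nu$ are $b$-marginally bounded and have sampling oracles of
cost $\TS$. Then Problem~\ref{prob:tv} can be solved with probability at least
$2/3$ in time
\[
O\tp{\frac{N}{b^2\epsilon^2}\cdot\TS\tp{\frac{b^2\epsilon^2}{2000N}}}.
\]
\end{theorem}

The main theorem of Feng, Liu, and Yang~\cite[Theorem~5]{FLY25} takes $b$
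constant, assumes in addition approximate counting oracles of cost $\TC$, and
gives time
\[
O_b\tp{\frac{N^2}{\epsilon^2}\,\TS\tp{\mathrm{poly}(b)\cdot\frac{\epsilon^2}{N^2}}
+\TC\tp{\mathrm{poly}(b)\cdot\frac{\epsilon}{N}}}.
\]
It follows from Theorem~\ref{thm:main} because $\TS$ is non-increasing. Our
algorithm uses $b$ only to choose the number of samples. If $b$ is not supplied,
a substitute can be computed in time $O_b(n+m)$; see Remark~\ref{rem:b}.

For the hardcore model in the uniqueness regime, the same method works without
Condition~\ref{cond:b}.

\begin{theorem}[the whole uniqueness regime]\label{thm:uniq}
Let $\Delta\ge3$ bound the degrees of $G$. Suppose $\mu$ and $\nu$ are hardcore
models with sampling oracles of cost $\TS$ and with all fields at most
$\lambda_c(\Delta)=\frac{(\Delta-1)^{\Delta-1}}{(\Delta-2)^\Delta}$. Then
Problem~\ref{prob:tv} can be solved with probability at least $2/3$ in time
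$O\big(\frac{n}{\epsilon^2}\,\TS(\frac{c\epsilon^2}{n})\big)$, where $c>0$ is an
absolute constant.
\end{theorem}

For fields at most $(1-\eta)\lambda_c(\Delta)$, the paper~\cite{FLY25} uses
samplers of cost $O_\eta(\Delta n\log\frac n\delta)$~\cite{CFYZ22,CE22}. It
obtains time $\tilde O_\eta(\Delta n^7/\epsilon^{5/2})$, and
$\tilde O(n^3/\epsilon^2)$ under a constant marginal lower bound. With the same
samplers, Theorem~\ref{thm:uniq} gives $\tilde O_\eta(\Delta n^2/\epsilon^2)$.

\subsection{Related work and open problems}

The closest work is~\cite{FLY25}. Up to the dependence on $b$, our
Lemma~\ref{lem:point} can also be extracted from their TV-distance lower
bound~\cite[Lemma~15]{FLY25} and their estimates of weight ratios. We prove it
directly, keeping two of their ideas: different supports force $d\ge b$, and an
alternating sum over four configurations isolates an edge. Feng and
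Fu~\cite{FF26} extended the two-algorithm scheme to $f$-divergences. Li and
Yang~\cite{LY26} gave deterministic algorithms for certain bounded-degree models
that differ only in their fields, using trigonometric approximation and complex
partition functions. Both works rely on a parameter distance and on approximate
counting.

Estimating an expectation such as~\eqref{eq:tv} by sampling is the
additive-error method of~\cite{BGMV20}. Bounding the range of an estimator by a
multiple of its mean is also how~\cite{FGJW23} obtains relative error. Balancing
two monotone sample averages goes back to Bennett's acceptance ratio method for
ratios of partition functions~\cite{Ben76}; see also bridge
sampling~\cite{MW96}. Our crossing point solves Bennett's equation with the
Metropolis function in place of the Fermi function. In that literature the
balanced value is used to estimate an overlap of the two
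distributions~\cite{Ben76,HT09}. What we use is that this value inherits a
relative-error guarantee from two averages that cannot themselves be computed.
Finally, Section~\ref{sec:ising} borrows the idea of
self-correction~\cite{Lip91,BLR93}: the value of a low-degree polynomial at a
worst-case point is recovered from its values at random points.

We do not settle the question from~\cite{FLY25} of removing the marginal lower
bound for Ising models. We also do not know whether the number of samples can be
made independent of $N$, as it can for product distributions~\cite{ABG26}.

\section{Algorithm overview}

Suppose for a moment that $r^*=Z_\nu/Z_\mu$ were known exactly. We could then
evaluate $\nu(\sigma)/\mu(\sigma)$ and estimate either expectation
in~\eqref{eq:tv} by a sample average. The summands are bounded by the following
quantity.

\begin{definition}[pointwise distance]
For $\sigma\in\{\pm\}^V$, with the convention $0/0=0$, let
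\[
\rho(\sigma)=\frac{|\mu(\sigma)-\nu(\sigma)|}{\max\{\mu(\sigma),\nu(\sigma)\}}\in[0,1].
\]
\end{definition}

\begin{lemma}[pointwise bound]\label{lem:point}
If the two models in Problem~\ref{prob:tv} are $b$-marginally bounded, then
$\rho(\sigma)\le\frac{8N}{b^2}\cdot d$ for every $\sigma\in\{\pm\}^V$.
\end{lemma}

Each summand is therefore at most $O_b(N)$ times its mean, and
$O_b(N/\epsilon^2)$ samples give relative error $\epsilon$, however small $d$ is.

Since $r^*$ is unknown, we replace it by a variable $r$. The average over samples
from $\mu$ becomes a non-decreasing function $A(r)$, and the average over samples
from $\nu$ becomes a non-increasing function $B(r)$. The height at which two such
curves cross lies between $A(r)$ and $B(r)$ for \emph{every} $r$. In particular
it lies between $A(r^*)$ and $B(r^*)$, both of which are good estimates of $d$.
The algorithm outputs this height.

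\paragraph{Organization of the paper}
Section~\ref{sec:point} proves Lemma~\ref{lem:point}, and Section~\ref{sec:alg}
analyzes the estimator. Section~\ref{sec:proofs} combines them to obtain
Theorem~\ref{thm:main} and then gives the modification needed for
Theorem~\ref{thm:uniq}.

\section{Pointwise distance vs.\ total variation distance}\label{sec:point}

We prove Lemma~\ref{lem:point}. The support of $\mu$ consists of the
configurations (in the hardcore case, the independent sets) $\sigma$ with
$\mu_v(\sigma_v)>0$ for all $v$, and likewise for $\nu$. So if the supports
differ, then for some $v$ and $c$ one of $\mu_v(c),\nu_v(c)$ is zero and the
other is at least $b$. Then $d\geq b$, and the lemma holds because $\rho\le1$.

Assume now that there is a common support $\Omega$. Fix $\sigma\in\Omega$ and let
$X\sim\mu$. On $\Omega$ we have
\[
\rho=\varphi(L),\qquad\text{where }L=\log\frac{\nu}{\mu}
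\text{ and }\varphi(t)=1-e^{-|t|}.
\]
We use three facts. First, for all real $s$ and $t$,
\begin{align}\label{eq:sub}
\varphi(s\pm t)\le1-e^{-|s|}e^{-|t|}\le\varphi(s)+\varphi(t).
\end{align}
Second, $\rho$ is small on average:
\begin{align}\label{eq:avg}
\E{\rho(X)}\le\sum_{\tau}|\mu(\tau)-\nu(\tau)|=2d.
\end{align}
Third, let $\tau^{v\gets c}$ be $\tau$ with the spin at $v$ overwritten by $c$.
If this operation maps $\Omega$ into $\Omega$, then Condition~\ref{cond:b} gives
$\E{f(X)\mid X_{V\setminus\{v\}}}\ge b\,f(X^{v\gets c})$ for every
$f:\Omega\to\mathbb{R}_{\ge0}$. Hence
\begin{align}\label{eq:over}
\E{f(X^{v\gets c})}\le\E{f(X)}/b.
\end{align}

\subsection{Analysis for the hardcore model}

Let $U$ be the set of vertices with nonzero field, which is the same in both
models, and put $a_v=\log(\lambda^\nu_v/\lambda^\mu_v)$ for $v\in U$. Then
$L(\tau)=\log(Z_\mu/Z_\nu)+\sum_{v:\tau_v=+}a_v$. Overwriting a spin by $-$ maps
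$\Omega$ into $\Omega$. For $v\in U$ we have $L(X)-L(X^{v\gets-})=a_v$ whenever
$X_v=+$, an event of probability at least $b$. By
\eqref{eq:sub}--\eqref{eq:over},
\[
b\,\varphi(a_v)\le\E{\rho(X)}+\E{\rho(X^{v\gets-})}\le 4d/b.
\]
Since $L(\sigma)-L(X)$ is a signed sum of some of the $a_v$, each used at most
once, \eqref{eq:sub} gives
\[
\rho(\sigma)\le\E{\rho(X)}+\sum_{v\in U}\varphi(a_v)
\le2d+\frac{4nd}{b^2}\le\frac{8N}{b^2}\cdot d.
\]

\subsection{Analysis for the Ising model}\label{sec:ising}

Let $X^v$ be $X$ with the spin at $v$ overwritten by $\sigma_v$, and let $X^{uv}$
be $X$ with the spins at $u$ and $v$ overwritten by $\sigma_u$ and $\sigma_v$.
As $\Omega$ is a subcube containing $\sigma$, these operations map $\Omega$ into
$\Omega$. By~\eqref{eq:avg} and at most two applications of~\eqref{eq:over}, each
of $\rho(X)$, $\rho(X^v)$ and $\rho(X^{uv})$ has expectation at most $2d/b^2$.
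Moreover,
\[
L(\sigma)=L(X)+\sum_{v\in V}\big[L(X^v)-L(X)\big]
+\sum_{\{u,v\}\in E}\big[L(X^{uv})-L(X^u)-L(X^v)+L(X)\big].
\]
Indeed, this identity is linear in $L$, and $L$ is a sum of functions that each
depend only on the spins of one vertex or one edge. For such a function, every
bracket involving another vertex vanishes, and the remaining terms add up to its
value at $\sigma$.

The right-hand side is a signed sum of $1+2n+4m\le4N$ values of $L$.
Applying~\eqref{eq:sub} and taking expectations gives
$\rho(\sigma)\le4N\cdot2d/b^2$. This completes the proof of
Lemma~\ref{lem:point}.\qed

\section{Relative-error approximation algorithm}\label{sec:alg}

\begin{theorem}\label{thm:alg}
Suppose $\mu$ and $\nu$ have sampling oracles of cost $\TS$, and we are given
$K\ge1$ such that $\rho(\sigma)\le Kd$ for all $\sigma$. Let
$T=\lceil10K/\epsilon^2\rceil$. Then Problem~\ref{prob:tv} can be solved with
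probability at least $2/3$ in time $O\big(T\cdot\TS(\frac1{20T})\big)$.
\end{theorem}

\begin{tcolorbox}[colback=lightgray!20,colframe=lightgray!18,coltitle=black,
title={\textbf{The crossing estimator}}]
\begin{itemize}
\item Call the oracles with error $\frac1{20T}$ to get independent samples
$X_1,\dots,X_T$ from $\mu$ and $Y_1,\dots,Y_T$ from $\nu$. If a sample has weight
zero in its own model, return $0$.
\item Return $\hat d=\inf_{r>0}\max\{A(r),B(r)\}$, where
\[
A(r)=\frac1T\sum_{i=1}^T\tp{1-\frac{w_\nu(X_i)}{r\,w_\mu(X_i)}}_+,\qquad
B(r)=\frac1T\sum_{i=1}^T\tp{1-\frac{r\,w_\mu(Y_i)}{w_\nu(Y_i)}}_+.
\]
\end{itemize}
\end{tcolorbox}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $r^*=Z_\nu/Z_\mu$. If $r\ge r^*$ then $A(r)\ge A(r^*)$, and if $r\le r^*$
then $B(r)\ge B(r^*)$. Therefore
\begin{align}\label{eq:sandwich}
\min\{A(r^*),B(r^*)\}\le\hat d\le\max\{A(r^*),B(r^*)\}.
\end{align}
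Suppose first that the samples are exact. Then $A(r^*)$ is the average of the $T$
independent variables $(1-\nu(X_i)/\mu(X_i))_+$. Each has mean $d$
by~\eqref{eq:tv} and lies between $0$ and $\rho(X_i)\le Kd$, so its variance is
at most $Kd^2$. By Chebyshev's inequality (or trivially, if $d=0$),
\[
\mathbf{Pr}\big[|A(r^*)-d|>\epsilon d\big]\le\frac{K}{T\epsilon^2}\le\frac1{10}.
\]
The same bound holds for $B(r^*)$ by symmetry. The $2T$ oracle samples can be
coupled to agree with exact samples except with probability $1/10$.
By~\eqref{eq:sandwich}, $|\hat d-d|\le\epsilon d$ with probability at least
$7/10$.

To compute $\hat d$, sort the at most $2T$ values of $r$ at which a summand
switches between zero and positive. They cut $(0,\infty)$ into intervals on which
$A(r)=\alpha-\beta/r$ and $B(r)=\alpha'-\beta'r$, with coefficients given by
running sums. On each interval, the infimum of $\max\{A,B\}$ is attained at a
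solution of $A(r)=B(r)$, an equation of degree at most two, or else is the limit
at an endpoint. The work outside the oracles is thus $O(T(n+m+\log T))$. We may
assume $T\le 2^n$, since otherwise we can compute $d$ by enumeration in time
$O(T(n+m))$. The time bound follows from $\TS\geq n+m$.
\end{proof}

\section{Proofs of algorithmic results}\label{sec:proofs}

\subsection{The general algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:point}, Theorem~\ref{thm:alg} applies with $K=8N/b^2$, for
which $T\le81N/(b^2\epsilon^2)$.
\end{proof}

\begin{remark}[unknown $b$]\label{rem:b}
As in~\cite{FLY25}, the algorithm need not be told $b$. Section~\ref{sec:point}
uses Condition~\ref{cond:b} only when $\tau$ is empty or fixes
$V\setminus\{v\}$. So we may replace $b$ by any lower bound $b'$ on these nonzero
marginals. Let $b'$ be the least of the following numbers over both models, or
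$1$ if there are none.
\begin{itemize}
\item \textbf{Ising model}: absorb the pinned spins into the fields of their
neighbors and delete them. For each remaining $v$ take
$(1+\exp(2|h_v|+2\sum_u|J_{uv}|))^{-1}$. This is the least marginal at $v$ given
all other spins, so by averaging it also bounds $\mu_v$ from below.
\item \textbf{Hardcore model}: delete the vertices with zero field. For each
remaining $v$ take $1/(1+\lambda_v)$ and $\lambda_v/Z[\Gamma_v]$, where
$\Gamma_v$ consists of $v$ and its neighbors, and $Z[S]$ is the partition
function on the subgraph induced by $S$. These are lower bounds on the nonzero
marginals of $-$ and $+$ given all spins outside $\{v\}$ and outside $\Gamma_v$,
respectively. Averaging and $Z[\Gamma_v]\ge1+\lambda_v$ cover the remaining
cases.
\end{itemize}
Each listed number is itself a nonzero conditional marginal, so $b'\ge b$. In the
hardcore case this gives $b\le\lambda_v\le1/b$ and $Z[\Gamma_v]\le b^{-2}$ for
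every remaining $v$, whence $|\Gamma_v|\le b^{-3}$. Thus $Z[\Gamma_v]$ can be
found by enumeration, and $b'$ is computed in time $O_b(n+m)$.
\end{remark}

\subsection{The algorithm for the hardcore model in the uniqueness regime}

When some fields are tiny, much of $d$ can come from configurations that the
sampler almost never produces. We reach them by inserting one random vertex into
each sample and reweighting.

\begin{proof}[Proof of Theorem~\ref{thm:uniq}]
Identify a configuration with its set of $+$ vertices, and let
$D=\max_v|\lambda^\mu_v-\lambda^\nu_v|$.

We first show $D=O(d)$, following the argument of~\cite{FLY25}. Fix $v$, and let
$H$ be the event that the closed neighborhood $\Gamma_v$ is unoccupied. Since
$\lambda_c(\Delta)\le\frac{4}{\Delta-2}$, revealing $\Gamma_v$ one vertex at a
time gives $\mu(H)\ge(1+\lambda_c(\Delta))^{-\Delta-1}\ge e^{-16}$. Also
$\mu_v(+)=\lambda^\mu_v\mu(H)$ and $\nu_v(+)=\lambda^\nu_v\nu(H)$, so
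\[
|\lambda^\mu_v-\lambda^\nu_v|\,\mu(H)
\le|\mu_v(+)-\nu_v(+)|+\lambda^\nu_v\,|\nu(H)-\mu(H)|\le5d.
\]
Hence $D\le5e^{16}d$.

For any nonnegative fields,
$\partial\log Z/\partial\lambda_v=Z[V\setminus\Gamma_v]/Z\in[0,1]$. Thus
$Z_\mu/Z_\nu\ge e^{-nD}\geq1-nD$. Since
$(1-\prod_jx_j)_+\le\sum_j(1-x_j)_+$ for $x_j\ge0$, every $\sigma$ with
$\mu(\sigma)>0$ satisfies
\begin{align}\label{eq:small}
\tp{1-\frac{\nu(\sigma)}{\mu(\sigma)}}_+
=\tp{1-\frac{Z_\mu}{Z_\nu}\prod_{v\in\sigma}\frac{\lambda^\nu_v}{\lambda^\mu_v}}_+
\le D\tp{n+\sum_{v\in\sigma}\frac1{\lambda^\mu_v}}.
\end{align}

Now modify each sample from $\mu$ independently as follows. With probability
$1/2$, choose a uniformly random vertex and insert it if the resulting set has
positive weight. For an exact sample, the result has the same support as $\mu$
and has law $\mu(\sigma)g_\mu(\sigma)$, where
\begin{align}\label{eq:g}
g_\mu(\sigma)=1-\frac{k(\sigma)}{2n}+\frac1{2n}\sum_{v\in\sigma}\frac1{\lambda^\mu_v}
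\ \ge\ \frac1{2n}\tp{n+\sum_{v\in\sigma}\frac1{\lambda^\mu_v}}
\end{align}
and $k(\sigma)\le n$ counts the $v\notin\sigma$ with
$w_\mu(\sigma\cup\{v\})>0$. The value $g_\mu(\sigma)$ can be computed in time
$O(n+m)$. Treat the samples from $\nu$ in the same way.

Run the crossing estimator on the modified samples, dividing the $i$-th summand
of $A$ by $g_\mu(X_i)$ and that of $B$ by $g_\nu(Y_i)$. The two curves keep their
monotonicity and their piecewise form. With exact samples, each summand at $r^*$
has mean $d$, and it lies in $[0,2nD]$ by~\eqref{eq:small}, \eqref{eq:g} and
their counterparts with $\mu$ and $\nu$ exchanged. These are the only properties
used in the proof of Theorem~\ref{thm:alg}, which therefore applies with
$K=10e^{16}n$.
\end{proof}

\end{document}
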